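# Lower-level Duality Based Majorization Minimization Converges without a Bounded-Iterate Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm LDMMA of Chen, Xu, Jiang and So selects hyperparameters by solving a duality-gap relaxation of a nonsmooth bilevel program (BLP). Its convergence theorem assumes that the iterates are bounded. We remove this assumption for a class of models that contains the elastic net, the sparse group lasso and low-rank matrix completion. For these models, LDMMA converges to a KKT point on every dataset and from every feasible start. Among definable regularizers whose zero set is a subspace, we determine exactly those for which the hyperparameters always stay bounded. Ridge regression with an intercept fails the criterion, and its hyperparameter can diverge. For such models we prove that the accumulation points at infinity are KKT points of a reduced problem. For seminorm regularizers, our bounds also allow the relaxation to be driven to zero.

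## 1 Introduction

The weights of the regularizers in a learning model are usually chosen to minimize a validation loss. With validation loss $L$, training loss $l$ and regularizers $P_1,\dots,P_\tau$, this is the BLP

$$
\min_{x\in\mathbb R^n,\ \lambda\in\mathbb R^\tau_+} L(x)\qquad\text{s.t.}\quad x\in\arg\min_{\hat x}\Big\{l(\hat x)+\sum_{i=1}^\tau\lambda_iP_i(\hat x)\Big\}.\tag{1}
$$

Chen et al. (2024) replace the lower-level (LL) problem by the requirement that a Fenchel duality gap be at most $\epsilon$. They solve the resulting problem by the Lower-level Duality based Majorization Minimization Algorithm (LDMMA). Their main result, Theorem 4.6, assumes that the primal-dual iterates are bounded. It concludes that accumulation points are Karush–Kuhn–Tucker (KKT) points, and that the sequence converges when the data are semi-algebraic.

This hypothesis cannot be read off the data, and the authors argue that it is necessary. The usual level-set argument does not supply it. The objective does not involve $\lambda$ or the dual variables, and $L+l$ is not coercive when features outnumber samples. Table 1 shows what we prove without the hypothesis.

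**Table 1.** Guarantees that hold for arbitrary datasets.

| Model | Regularizers | Guarantee |
|---|---|---|
| elastic net | $\ell_1$ norm, squared $\ell_2$ norm | finite length, convergence to a KKT point |
| sparse group lasso, fused lasso | seminorms | the same, and $\epsilon$ can be driven to zero |
| low-rank matrix completion | nuclear and group norms | the same, and $\epsilon$ can be driven to zero |
| ridge regression or SVM with a free intercept | squared seminorm | only $\lambda$ can be unbounded, and accumulation points are KKT points in an extended sense |

### 1.1 Related Work

Bounded iterates are a standard hypothesis in the Kurdyka–Łojasiewicz (KL) theory of descent methods (Attouch et al., 2013). For majorization minimization, Bolte and Pauwels (2016) show that the iterates either converge or tend to infinity. Josz (2023) obtains bounded gradient iterates from bounded continuous trajectories.

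For BLPs, Gao et al. (2022) analyze a value function method with bounded iterates, and Xie et al. (2026) require the hyperparameters to stay away from zero. Reformulations based on Moreau envelopes admit sequential convergence results (Bai et al., 2024) and complexity bounds (Alcantara et al., 2026). For unrelaxed smooth problems, Bai et al. (2026) prove C- and M-stationarity of accumulation points. Yang et al. (2026) prove Clarke stationarity for a randomized penalty method whose iterates remain in a compact set. We know of no earlier result that bounds the iterates of LDMMA on the models of Table 1.

Our bounds are closest in spirit to the theorem that arbitrary successive projections onto finitely many affine subspaces stay bounded (Aharoni et al., 1984; Meshulam, 1996). To pass from boundedness to convergence, we apply the KL inequality to lifted merit functions. This device is known for inner approximations (Yu et al., 2021) and for vanishing parameters (Tao, 2026; see also Xu et al., 2026).

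### 1.2 Our Motivations and Contributions

Our aim is to replace the hypothesis on the iterates by conditions on the model. The main tool is a pair of convex Lyapunov functions, one for $x$ and one for the hyperparameters and dual variables. Each is a maximum of finitely many pieces indexed by subspaces.

- We prove $\|x^k\|^2\le\|x^0\|^2+C$ for a broad class of noncoercive losses. The constant $C$ does not depend on the parameters of the algorithm.
- We bound the remaining variables when each regularizer is *sharp* or *definite*. Neither bound uses the KL property. For definable data, the sequence then has finite length.
- We show that every other definable regularizer whose zero set is a subspace makes LDMMA diverge for some least-squares losses. For homogeneous regularizers, we identify the accumulation points at infinity.
- For sharp regularizers, we extend the bounds to a variant whose limit is feasible for (1) itself.

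## 2 The Duality Based Reformulation of the BLP

Throughout, $L,l,P_i:\mathbb R^n\to[0,\infty)$ are convex, and each $Z_i=\{x:P_i(x)=0\}$ is a linear subspace. Losses that are only bounded below can be shifted by a constant. Write $P=(P_1,\dots,P_\tau)$, $\rho=(\rho_1,\dots,\rho_\tau)$, $y=(\lambda,\rho)$ and $z=(x,r,y)$.

We recall the reformulation of Chen et al. (2024). Let

$$
\pi_i(\lambda_i,\rho_i)=\sup\{\langle\rho_i,w\rangle-\lambda_it:\ t\ge P_i(w)\},\qquad
D(y)=l^*\Big(-\sum_i\rho_i\Big)+\sum_i\pi_i(\lambda_i,\rho_i).
$$

The function $\pi_i$ is closed and sublinear. It equals $\lambda_iP_i^*(\rho_i/\lambda_i)$ for $\lambda_i>0$ and $+\infty$ for $\lambda_i<0$. The duality gap is

$$
G(z)=\begin{cases}l(x)+D(y)+\langle\lambda,r\rangle,&P(x)\le r,\\+\infty,&\text{otherwise.}\end{cases}
$$

Let $v(\lambda)$ be the optimal value of the LL problem. Fenchel duality (Rockafellar, 1970, Theorem 16.4) gives, for every $\lambda\ge0$,

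$$
\min_\rho D(\lambda,\rho)=-v(\lambda),\qquad\text{and hence}\qquad\inf_{x,r,\rho}G(x,r,\lambda,\rho)=0.\tag{2}
$$

Thus (1) is the case $\epsilon=0$ of

$$
\min_z\ L(x)\qquad\text{s.t.}\quad G(z)\le\epsilon.\tag{3}
$$

## 3 The Majorization Minimization Algorithm

### 3.1 Fixed Tolerance

Set $q(z)=\frac14\|\lambda-r\|^2$. The function $\bar G^k(z)=G(z)+q(z-z^{k-1})$ is a convex majorant of $G$. This is majorant (10) of Chen et al. (2024). We do not treat their other majorant, which is defined only for positive $\lambda$ and $r$.

Given $\epsilon,\beta>0$ and $z^0$ with $G(z^0)\le\epsilon$, LDMMA computes

$$
z^k=\arg\min_z\Big\{L(x)+\frac\beta2\|z-z^{k-1}\|^2:\ \bar G^k(z)\le\epsilon\Big\},\qquad k\ge1.\tag{4}
$$

The *standard start* is a primal-dual LL solution for a given $\lambda^0$, together with $r^0=P(x^0)$.

We write $d^k=z^k-z^{k-1}$ and $\Delta_k=\|d^k\|$. Note that $q(d^k)\le\Delta_k^2/2$ and $\|\nabla q(d^k)\|\le\Delta_k$.

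### 3.2 Vanishing Tolerance

One can also prescribe the multiplier of the gap constraint in place of its tolerance. Starting from $z^0\in\operatorname{dom}G$, let

$$
z^k=\arg\min_z\Big\{\frac1kL(x)+\bar G^k(z)+\frac\beta2\|z-z^{k-1}\|^2\Big\}.\tag{5}
$$

This point solves (4) with proximal parameter $k\beta$ and tolerance $\bar G^k(z^k)$.

## 4 Theoretical Investigations

All proofs are in Appendix A. Let $\partial$ denote the limiting subdifferential, and read $0\cdot G$ as the indicator of $\operatorname{dom}G$. The function $G$ is convex apart from its bilinear term. Hence, for $\mu\ge0$, we have $\xi\in\partial(L+\mu G)(z)$ if and only if

$$
L(\tilde x)-L(x)+\mu\big[G(\tilde z)-G(z)-\langle\tilde\lambda-\lambda,\tilde r-r\rangle\big]\ge\langle\xi,\tilde z-z\rangle\quad\forall\tilde z\in\operatorname{dom}G.\tag{6}
$$

**Definition 4.1.** Let $\operatorname{Res}_\epsilon(z,\mu)=\operatorname{dist}(0,\partial(L+\mu G)(z))+\mu|G(z)-\epsilon|$. A feasible point $z$ of (3) is a *KKT point* if $\operatorname{Res}_\epsilon(z,\mu)=0$ for some $\mu\ge0$.

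For $I\subseteq[\tau]$, let $Z_I=\bigcap_{i\in I}Z_i$. Let $G_I$ be the gap function obtained by deleting the regularizers in $I$ and adding the indicator $\iota_{Z_I}$ to $l$. Consider a point with $\lambda\in[0,\infty]^\tau$ and finite $(x,r,\rho)$, and put $I=\{i:\lambda_i=\infty\}$. It is an *extended KKT point* if deleting its blocks in $I$ gives a KKT point of (3) with $G_I$ in place of $G$.

The first notion is the KKT condition of Chen et al. (2024), with the constraints $P(x)\le r$ absorbed into $G$. The second reads an infinite weight as the constraint $P_i(x)=0$.

**Definition 4.2.** A convex function $f:\mathbb R^n\to\mathbb R$ is *polyhedrally coercive* if

$$
f(x)=\min_w\{h(w):Ax+Bw\le c\}\quad\text{for all }x,\tag{7}
$$

where $h$ has bounded sublevel sets and the minimum is attained. A regularizer $P_i$ is

- *sharp* if $P_i\ge\kappa\operatorname{dist}(\cdot,Z_i)$ for some $\kappa>0$;
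- *definite* if $Z_i=\{0\}$;
- *homogeneous* if it is positively homogeneous of some degree at least one.

"Definable" refers to a fixed o-minimal structure. Semi-algebraic functions are definable in every such structure.

We begin with the descent property from Chen et al. (2024) and the optimality condition of the subproblem.

**Lemma 4.3.** *The iteration (4) is well defined, $G(z^k)\le\epsilon$, and $L(x^k)+\frac\beta2\Delta_k^2\le L(x^{k-1})$. In particular, $\sum_k\Delta_k^2<\infty$. There are $\mu_k\ge0$ with*

$$
\mu_k\big(G(z^k)+q(d^k)-\epsilon\big)=0,\qquad \xi^k:=-\beta d^k-\mu_k\nabla q(d^k)\in\partial(L+\mu_kG)(z^k).\tag{8}
$$

The next lemma describes the direction of a step without reference to $\mu_k$.

**Lemma 4.4.** *For both (4) and (5), the following hold.*

1. *If $f(\tilde x)\le f(x^k)$ for all $f\in\{L,l,P_1,\dots,P_\tau\}$, then $\langle x^k-x^{k-1},x^k-\tilde x\rangle\le0$.*
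2. *$r_i^k\le\max\{r_i^{k-1},P_i(x^k)\}$ for every $i$.*
3. *If $\lambda'\le\lambda^k$ and $D(y')\le D(y^k)$, then $\langle y^k-y^{k-1},y^k-y'\rangle\le0$.*

**Lemma 4.5.** *Suppose that a subsequence of (4) converges, where only the entries of $\lambda$ may have infinite limits. Then $\mu_k$ is bounded along it, and its limit is an extended KKT point.*

Our main result is the following.

**Theorem 4.6.** *Let $L$ and $l$ be polyhedrally coercive, and let $\{z^k\}$ be generated by (4).*

*(i) We have $\|x^k\|^2\le\|x^0\|^2+C$ for all $k$, where $C$ depends only on $L,l,P$. The sequence $\{r^k\}$ is bounded.*

*(ii) If each $P_i$ is sharp or definite, then $\{z^k\}$ is bounded and its accumulation points are KKT points of (3). If moreover $L,l,P_i$ are definable, then*

$$
\sum_k\|z^k-z^{k-1}\|<\infty,\qquad\sum_k\operatorname{Res}_\epsilon(z^k,\mu_k)<\infty,
$$

*and $\{z^k\}$ converges to a KKT point of (3).*

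*(iii) If each $P_i$ is sharp or homogeneous, then $\{\rho^k\}$ is bounded, and so is $\{\lambda_i^k\}$ for every sharp $P_i$. Every subsequence has an accumulation point with $\lambda\in[0,\infty]^\tau$, and all such points are extended KKT points.*

*The bounds on $\lambda^k$ and $\rho^k$ in (ii) and (iii) hold even if $L$ and $l$ are not polyhedrally coercive.*

Some condition on the losses is needed in (i). If $l$ and $P$ vanish identically, then $x^k$ follows the proximal point method for $L$, which diverges when $L$ has no minimizer. The condition on the regularizers in (ii) has the following converse.

**Theorem 4.7.** *Let $\tau=1$, and let $P$ be definable but neither sharp nor definite. For every $\epsilon>0$ there are least-squares losses $L,l$ such that (4) gives $\lambda^k\to\infty$, for every $\beta>0$ and every standard start with $\lambda^0$ sufficiently large.*

Thus a definable regularizer keeps its hyperparameter bounded for all losses if and only if it is sharp or definite.

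For sharp regularizers, our Lyapunov functions depend neither on $\beta$ nor on a lower bound for $\epsilon$. They therefore apply to (5).

**Theorem 4.8.** *Let $L,l$ be polyhedrally coercive, let each $P_i$ be sharp, and let all these functions be semi-algebraic. Then the sequence (5) has finite length. Its limit $z^*$ satisfies $G(z^*)=0$, so $(x^*,\lambda^*)$ is feasible for (1), and*

$$
\liminf_{k\to\infty}\operatorname{Res}_0(z^k,k)=0.
$$

The last property says that $z^*$ satisfies a nonsmooth version of the complementary approximate KKT condition of Andreani et al. (2010) for the unrelaxed problem. Bai et al. (2026) relate a condition of this type to C-stationarity in the smooth case. We do not claim Clarke stationarity, which can fail for limits of penalty methods (Yang et al., 2026).

## 5 Applications to Different Models

Every loss $h(Ax-b)$ with $h$ convex and coercive has the form (7), whatever the rank of $A$. This covers the least-squares, absolute and Huber losses. The hinge loss is $\min\{\|w\|_1:w_j\ge1-b_ja_j^\top x\ \forall j\}$, and the squared hinge loss is similar.

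Every seminorm is sharp, and $\frac12\|x\|^2$ is definite. All functions in Table 1 are semi-algebraic. Its first three rows therefore follow from Theorems 4.6(ii) and 4.8, and its last row follows from Theorem 4.6(iii). The SVM of Chen et al. (2024) also tunes box constraints. These fall outside the form (1), and we do not treat them.

For an explicit divergent instance, consider ridge regression with slope $w$, intercept $c$ and $P=w^2/2$. Take the training samples $(4,4),(-4,-4)$ and the validation samples $(4,2),(-4,2)$. Then

$$
l=16(w-1)^2+c^2,\qquad L=16w^2+(c-2)^2.
$$

For $\epsilon=1$ and a standard start with $\lambda^0>96$, the proof of Theorem 4.7 gives $\lambda^k\to\infty$, although both losses are strongly convex. The theorem of Chen et al. (2024) does not apply here. Theorem 4.6(iii) shows that $(w^k,c^k)\to(0,1)$, because the reduced problem is $\min\{(c-2)^2:c^2\le1\}$.

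## 6 Conclusion

For sharp or definite regularizers and polyhedrally coercive losses, boundedness of LDMMA follows from the model, and the class of regularizers is exact in the sense of Theorem 4.7. Our analysis is limited to real-valued losses and regularizers. We leave open whether $\{x^k\}$ always converges for definable data when some hyperparameters diverge.

## Appendix A. Proofs in Section 4

### A.1 Auxiliary Facts

**Regularizers.** Since $P_i$ vanishes on $Z_i$, it is invariant under translation by $Z_i$ (Rockafellar, 1970, Theorem 8.6). By convexity and compactness, for each $\delta>0$ there is $c_\delta>0$ such that $P_i(w)\ge c_\delta\|w\|$ whenever $w\in Z_i^\perp$ and $\|w\|\ge\delta$. In particular, $P_i$ is polyhedrally coercive. There is $\kappa\in(0,1]$ for which the following hold.

- **(P1)** The function $\pi_i$ is nonnegative, nonincreasing in $\lambda_i$, and finite only if $\rho_i\in Z_i^\perp$.
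- **(P2)** For fixed $\rho_i\in Z_i^\perp$, we have $\pi_i(\lambda_i,\rho_i)\to0$ as $\lambda_i\to\infty$. Indeed, $\pi_i\le\delta\|\rho_i\|$ once $\lambda_ic_\delta\ge\|\rho_i\|$.
- **(P3)** If $P_i$ is sharp, $\rho_i\in Z_i^\perp$ and $\|\rho_i\|\le\kappa\lambda_i$, then $\pi_i(\lambda_i,\rho_i)=0$.
- **(P4)** Let $P_i$ be homogeneous and not sharp. If $\rho_i,\rho_i'\in Z_i^\perp$ and $\|\rho_i'\|\le\kappa\|\rho_i\|$, then $\pi_i(\lambda_i,\rho_i')\le\pi_i(\lambda_i,\rho_i)$. Indeed, the degree $\gamma$ exceeds one, so on $Z_i^\perp$ the function $P_i^*$ lies between two positive multiples of $\|\cdot\|^{\gamma/(\gamma-1)}$.

**Bounds from the gap.** Suppose $G(z)\le\epsilon$. We have $l^*\ge-l(0)$, and all other terms of $G$ are nonnegative. So every term is at most $\epsilon+l(0)$. Testing the suprema that define $l^*$ and $\pi_i$ on unit vectors gives

$$
\langle\lambda,r\rangle\le\epsilon+l(0)-l(x)\le C_1,\qquad\Big\|\sum_i\rho_i\Big\|\le C_1,\qquad\|\rho_i\|\le C_1(1+\lambda_i).\tag{9}
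$$

Here $C_1\ge1$ depends only on $l$, $P$ and an upper bound for $\epsilon$.

**Projections.** Let $\Pi_F$ denote orthogonal projection. Given finitely many subspaces $F$ and linear maps $A$, there is $H>0$ such that $\operatorname{dist}(w,F\cap\ker A)\le H\|Aw\|$ for all $w\in F$. Hence, for all $w$,

$$
\|\Pi_Fw\|^2-\|\Pi_{F\cap\ker A}w\|^2\le H^2\|A\Pi_Fw\|^2.\tag{10}
$$

**The KL inequality** (Bolte et al., 2007; Bolte et al., 2014, Lemma 6). Let $\Phi$ be proper, lower semicontinuous and definable, with a constant finite value $\Phi^*$ on a compact set $\Omega$. Then there are $\eta>0$ and a concave continuous $\varphi$ on $[0,\eta)$, with $\varphi(0)=0$ and $\varphi'>0$, such that

$$
\varphi'(\Phi(w)-\Phi^*)\operatorname{dist}(0,\partial\Phi(w))\ge1
$$

whenever $\operatorname{dist}(w,\Omega)<\eta$ and $0<\Phi(w)-\Phi^*<\eta$. If $\Phi$ is semi-algebraic, one can take $\varphi(t)=Ct^{1-\vartheta}$ with $\vartheta\in(\frac12,1)$. We use the following standard consequence.

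**Lemma A.1.** *Let $\Phi$ be proper, lower semicontinuous and definable. Let $\{w^k\}$ be bounded, with $\Phi(w^k)\to\Phi^*\in\mathbb R$ and $\Phi=\Phi^*$ at all accumulation points. Suppose that, for large $k$,*

$$
\Phi(w^{k-1})-\Phi(w^k)\ge c\,b_k\delta_k^2,\qquad\operatorname{dist}(0,\partial\Phi(w^k))\le Cb_k\delta_k,
$$

*where $c,C>0$, $\delta_k\ge0$, and $b_k>0$ is nondecreasing. Then $\sum_k\delta_k<\infty$.*

*Proof.* If $\Phi(w^k)=\Phi^*$ for some large $k$, then all later $\delta_j$ vanish. Otherwise put $\varphi_k=\varphi(\Phi(w^k)-\Phi^*)$. Concavity and the KL inequality give $\varphi_k-\varphi_{k+1}\ge c\delta_{k+1}^2/(C\delta_k)$. Hence $2\delta_{k+1}\le\delta_k+(C/c)(\varphi_k-\varphi_{k+1})$, and summation proves the claim. ∎

### A.2 Proof for Lemma 4.3

Suppose $G(z^{k-1})\le\epsilon$. Then $z^{k-1}$ is feasible for (4), which is a closed strongly convex problem. So $z^k$ exists, the descent inequality holds, and $G(z^k)\le\bar G^k(z^k)\le\epsilon$.

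By (2), there is $\hat z$ with $\hat\lambda=\lambda^{k-1}$ and $G(\hat z)\le\epsilon/2$. Since $G$ is convex for fixed $\lambda$,

$$
\bar G^k\big(z^{k-1}+t(\hat z-z^{k-1})\big)\le\epsilon-t\epsilon/2+t^2q(\hat z-z^{k-1})<\epsilon
$$

for small $t>0$. Thus Slater's condition holds on the convex set $\operatorname{dom}G$. There is a complementary multiplier $\mu_k\ge0$ such that $z^k$ minimizes $L+\mu_k\bar G^k+\frac\beta2\|\cdot-z^{k-1}\|^2$ on that set. This gives (8). ∎

### A.3 Proof for Lemma 4.4

In both schemes, $z^k$ is the point closest to $z^{k-1}$ in the convex set

$$
\mathcal C=\{z:L(x)\le L(x^k),\ \bar G^k(z)\le\bar G^k(z^k)\}.
$$

Hence $\langle d^k,z^k-\tilde z\rangle\le0$ for all $\tilde z\in\mathcal C$. Taking $\tilde z=(\tilde x,r^k,y^k)$ proves item 1.

The partial derivative of $\langle\lambda,r\rangle+q(z-z^{k-1})$ in $r_i$ at $z^k$ is

$$
\tfrac12\big(\lambda_i^k+\lambda_i^{k-1}+r_i^k-r_i^{k-1}\big).
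$$

It is positive if $r_i^k>r_i^{k-1}$. If item 2 failed, a small decrease of $r_i^k$ would therefore give a closer point of $\mathcal C$.

By symmetry, the partial derivative in $\lambda_i$ is positive if $\lambda_i^k>\lambda_i^{k-1}$. Obtain $y''$ from $y'$ by raising $\lambda_i'$ to $\lambda_i^k$ whenever $\lambda_i^k\le\lambda_i^{k-1}$. By (P1), $D(y'')\le D(y^k)$. A small move from $y^k$ towards $y''$ lowers only those $\lambda_i$ whose partial derivative is positive, so it stays in $\mathcal C$. Thus $\langle y^k-y^{k-1},y^k-y''\rangle\le0$. By construction, $\langle y^k-y^{k-1},y''-y'\rangle\le0$ as well. Adding the two inequalities proves item 3. ∎

### A.4 Proof for Lemma 4.5

All limits are taken along the subsequence. Let $I$ index the infinite entries of the limit, and let $\bar z$ be the limit with these blocks deleted. By (9), $r_i^k\to0$ for $i\in I$, so $\bar x\in Z_I$. Fenchel duality gives

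$$
(l+\iota_{Z_I})^*(s)=\min\Big\{l^*\Big(s-\sum_{i\in I}w_i\Big):w_i\in Z_i^\perp\Big\}.\tag{11}
$$

By (11), (P1) and lower semicontinuity, $G_I(\bar z)\le\liminf G(z^k)\le\epsilon$.

Fix $\tilde z\in\operatorname{dom}G_I$, and let $(w_i)$ attain (11) at $s=-\sum_{i\notin I}\tilde\rho_i$. Complete $\tilde z$ to a point $\tilde z^k$ by setting $(\tilde r_i,\tilde\lambda_i,\tilde\rho_i)=(0,\lambda_i^k,w_i)$ for $i\in I$. Then $\tilde z^k-z^k$ is bounded, and $G(\tilde z^k)\to G_I(\tilde z)$ by (P2). Since $\Delta_k\to0$, (6) and (8) give

$$
0\le L(\tilde x)-L(\bar x)+o(1)+\mu_k\big[G_I(\tilde z)-\epsilon-\langle\tilde\lambda-\bar\lambda,\tilde r-\bar r\rangle+o(1)\big].\tag{12}
$$

Identity (2) also holds for $G_I$, because the $P_i$ are finite everywhere. So we may choose $\tilde\lambda=\bar\lambda$ and $G_I(\tilde z)\le\epsilon/2$. Then (12) shows that $\mu_k$ is bounded.

Pass to a further subsequence with $\mu_k\to\mu$. The choice $\tilde z=\bar z$ gives $\mu(G_I(\bar z)-\epsilon)=0$. For general $\tilde z$, the limit of (12) is then (6) for $G_I$ with $\xi=0$. ∎

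### A.5 Proof for Theorem 4.6

**Step 1: the primal variables.** Represent each of $L,l,P_1,\dots,P_\tau$ in the form (7). Let $a_1,\dots,a_m$ be the rows of all the matrices $A$ that occur. For $J\subseteq[m]$, let $\Pi_J$ project onto $\{x:a_j^\top x=0\ \forall j\in J\}$. With constants $0=M_0<M_1<\dots<M_m$ to be chosen, define

$$
U(x)=\max_{J\subseteq[m]}\big\{\|\Pi_Jx\|^2+M_{|J|}^2\big\}.
$$

Fix $x$ and a maximizing set $J$. Put $p=\Pi_Jx$ and $M=M_{|J|}$. Compare $J$ with $\emptyset$, and with $J\cup\{j\}$ using (10). This gives

$$
\|x-p\|\le M,\qquad H^2(a_j^\top p)^2\ge M_{|J|+1}^2-M^2\quad(j\notin J).\tag{13}
$$

We claim that if $M_{|J|+1}$ is large enough in terms of $M$ and the data, then

$$
f(x-tp)\le f(x)\quad\text{for all small }t>0\text{ and all }f\in\{L,l,P_1,\dots,P_\tau\}.\tag{14}
$$

If $f(x-p)\le f(x)$, this follows from convexity. Otherwise $f(x)\le\max_{\|x'\|\le M}f(x')$. A minimizer $w$ in (7) is then bounded in terms of $M$ alone. By (13), a large $M_{|J|+1}$ ensures $|a_j^\top x|>|(c-Bw)_j|$ for each row $j\notin J$ of this representation. These rows are therefore inactive at $(x,w)$. The rows in $J$ vanish on $p$. Hence $(x-tp,w)$ is feasible in (7) for small $t$, which proves (14).

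Choose $M_1,\dots,M_m$ successively in this way. At $x=x^k$, (14) and Lemma 4.4 give $\langle x^k-x^{k-1},p\rangle\le0$. The function $U$ is convex and $2p\in\partial U(x^k)$, so $U(x^k)\le U(x^{k-1})$. Therefore

$$
\|x^k\|^2\le U(x^k)\le U(x^0)\le\|x^0\|^2+M_m^2.
$$

Item 2 of Lemma 4.4 and $r^k\ge0$ now bound $r^k$. This proves (i).

**Step 2: a Lyapunov function for $y$.** We reuse the symbols $\Pi_J$, $M_j$ and $H$ with new meanings. Let $\mathcal S$ be the set of sharp indices. For (ii) put $\mathcal N=[\tau]\setminus\mathcal S$, and for (iii) put $\mathcal N=\emptyset$. Let $\mathcal B=[\tau]\setminus\mathcal N$. For $J\subseteq\mathcal B$, let $\Pi_J$ project onto

$$
F_J=\Big\{(\rho_i)_{i\in\mathcal B}:\ \rho_i\in Z_i^\perp,\ \sum_{i\in\mathcal B}\rho_i=0,\ \rho_i=0\ \forall i\in J\Big\}.
$$

Take $H$ in (10) for these subspaces and $\prod_{i\in\mathcal B}Z_i^\perp$, and for the maps $\rho_{\mathcal B}\mapsto\rho_i$ and $\rho_{\mathcal B}\mapsto\sum_{i\in\mathcal B}\rho_i$. Set

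$$
K=1+H\big(1+C_1(1+1/\kappa)\big),\qquad\theta=\frac{\kappa^2}{4\tau K^{2\tau}},\qquad\eta=\frac{\theta\epsilon}8.
$$

If $\mathcal N\ne\emptyset$, fix $g\in\partial l(0)$. By (P2) and definiteness, there is $\Lambda\ge1+2C_1\|g\|$ with $\pi_j(\Lambda,-g)\le\eta$ for all $j\in\mathcal N$. Write $y_{\mathcal N}=(\lambda_j,\rho_j)_{j\in\mathcal N}$. In this space, let $e^{(j)}$ have $j$-th block $(\Lambda,-g)$ and all other blocks zero. Put $Y=\operatorname{conv}\{e^{(j)}:j\in\mathcal N\}$.

The constant $M_0\ge1$ will be chosen last. Set

$$
M_j=K^jM_0,\qquad\alpha=M_\tau/\kappa,\qquad\omega(t)=2\int_0^t\max\{\theta s,\ s-\alpha\}\,ds.
$$

Then $0\le\omega(t)-(t-\alpha)_+^2\le2\theta\alpha^2=M_0^2/(2\tau)$ for $t\ge0$. Define the convex functions

$$
\begin{aligned}
V_J(y)&=\sum_{i\in\mathcal S}(\lambda_i-\alpha)_+^2+\|\Pi_J\rho_{\mathcal B}\|^2+M_{|J|}^2\qquad(J\subseteq\mathcal B),\\
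V_*(y)&=\sum_{i\in\mathcal S}\omega(\lambda_i)+\|\rho_{\mathcal B}\|^2+\operatorname{dist}^2(y_{\mathcal N},Y).
\end{aligned}
$$

The last term is omitted if $\mathcal N=\emptyset$. Let $V$ be the maximum of $V_*$ and all the $V_J$.

Fix $k$ and write $(x,r,y)=z^k$. Take a piece that attains $V(y)$, and write its gradient at $y$ as $2(y-y')$. By convexity,

$$
V(y^k)-V(y^{k-1})\le2\langle y^k-y^{k-1},y-y'\rangle.\tag{15}
$$

**Step 3: a piece $V_J$ is active.** Put $p=\Pi_J\rho_{\mathcal B}$ and $M=M_{|J|}$. Then $\rho'_{\mathcal B}=\rho_{\mathcal B}-p$, and $\lambda_i'=\min\{\lambda_i,\alpha\}$ for $i\in\mathcal S$. All other entries of $y'$ and $y$ agree.

The inequality $V_J\ge V_*$ gives $\|\rho'_{\mathcal B}\|\le M$. For $i\in\mathcal B\setminus J$, the inequality $V_J\ge V_{J\cup\{i\}}$ and (10) give $\|p_i\|\ge(K-1)M/H$. By the choice of $K$ and (9),

$$
\|\rho_i\|\ge C_1(1+M/\kappa)\quad\text{and}\quad\lambda_i\ge M/\kappa\qquad(i\in\mathcal B\setminus J).\tag{16}
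$$

We check that $\pi_i(\lambda_i',\rho_i')\le\pi_i(\lambda_i,\rho_i)$ for every $i$. Note that $\rho_i'\in Z_i^\perp$.

- If $i\in\mathcal S$, and either $i\notin J$ or $\lambda_i>\alpha$, then $\|\rho_i'\|\le M\le\kappa\lambda_i'$. So (P3) applies.
- If $i\in\mathcal B\setminus(\mathcal S\cup J)$, then $\|\rho_i'\|\le M\le\kappa\|\rho_i\|$ by (16). So (P4) applies.
- In all other cases, the $i$-th block is unchanged.

Since $\sum_ip_i=0$, the term $l^*$ is unchanged too. Thus $D(y')\le D(y)$ and $\lambda'\le\lambda$. Lemma 4.4 and (15) give $V(y^k)\le V(y^{k-1})$.

**Step 4: the piece $V_*$ is active.** From $V_*\ge V_\emptyset$ and (10),

$$
\frac{M_0^2}2\le H^2\Big\|\sum_{i\in\mathcal B}\rho_i\Big\|^2+\operatorname{dist}^2(y_{\mathcal N},Y).
$$

By (9), this implies

$$
M_0\le C_2\big(1+\max_{j\in\mathcal N}\lambda_j\big),\tag{17}
$$

where $C_2$ is independent of $M_0$ and an empty maximum is zero.

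If $\mathcal N=\emptyset$, choose $M_0>C_2$. Then $V_*$ is never active, so $V(y^k)$ is nonincreasing. Since $V\ge V_*$, this bounds $\rho^k$ and $\lambda^k_{\mathcal S}$. Together with (i) and Lemma 4.5, it proves (iii).

Now let $\mathcal N\ne\emptyset$, so that $\mathcal B=\mathcal S$. For $i\in\mathcal S$ we have $\rho_i'=0$ and $\lambda_i'=\min\{(1-\theta)\lambda_i,\alpha\}$. The point $y'_{\mathcal N}=\sum_jt_je^{(j)}$ is the projection of $y_{\mathcal N}$ onto $Y$, where the $t_j$ are convex weights. Each index $j$ with $t_j>0$ maximizes

$$
\langle y_{\mathcal N}-y'_{\mathcal N},e^{(j)}\rangle=\Lambda\lambda_j-\langle g,\rho_j\rangle+O(1)
$$

over $\mathcal N$. Here $|\langle g,\rho_j\rangle|\le\frac\Lambda2(1+\lambda_j)$ by (9). Hence every such $j$ satisfies $\lambda_j\ge\frac13\max_{i\in\mathcal N}\lambda_i-O(1)$, with constants independent of $M_0$.

By (17), these $\lambda_j$ are as large as we wish when $M_0$ is large. Moreover, $P_j(x)\le r_j\le C_1/\lambda_j$, and $P_j$ is definite, so $x$ is then close to $0$. We can therefore fix $M_0$ such that

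$$
\Lambda\sum_jt_jr_j\le\eta,\qquad|l(x)-l(0)|\le\eta
$$

whenever $V_*$ is active at a feasible point.

Since $\sum_i\rho_i'=-g$ and $l^*(g)=-l(0)$, we have $D(y')\le-l(0)+\eta$. Also $\langle\lambda,r\rangle\le\epsilon+\eta$ by (9). It follows that

$$
G(x,r,y')\le3\eta+(1-\theta)\langle\lambda,r\rangle\le\epsilon-\theta\epsilon/2.
$$

Apply (6) and (8) with $\tilde z=(x,r,y')$. The bilinear remainder vanishes, and we obtain

$$
\beta\langle y^k-y^{k-1},y-y'\rangle\le\mu_k\Big(\frac{\Delta_k^2}2+\Delta_k\|y-y'\|-\frac{\theta\epsilon}2\Big).
$$

If the left side is positive, so is the bracket. In that case

$$
\langle y^k-y^{k-1},y-y'\rangle\le\Delta_k\|y-y'\|\le\frac{2\Delta_k^2}{\theta\epsilon}\|y-y'\|\Big(\frac{\Delta_k}2+\|y-y'\|\Big).
$$

Both $y'$ and $\Delta_k$ are bounded uniformly in $k$, and $1+\|y\|^2=O(V(y))$. So the right side is $O(\Delta_k^2V(y))$. Combining this with (15) and Step 3, there is $C_3$ such that

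$$
(1-C_3\Delta_k^2)V(y^k)\le V(y^{k-1})\quad\text{for all }k.
$$

Since $\sum_k\Delta_k^2<\infty$, the sequence $V(y^k)$ is bounded, and hence so is $y^k$. Steps 2–4 did not use polyhedral coercivity of the losses.

**Step 5: convergence.** In case (ii) we now know that $\{z^k\}$ is bounded. By Lemma 4.5, its accumulation points are KKT points and $\{\mu_k\}$ is bounded.

Assume that the data are definable. The multiplier $\mu_k$ is complementary to the majorized constraint, so we add a slack variable. Let $\Phi(z,s)=L(x)$ if $G(z)+s^2\le\epsilon$, and $\Phi(z,s)=+\infty$ otherwise. This function is definable and lower semicontinuous.

Put $s_k=\sqrt{q(d^k)}$. For $(\tilde z,\tilde s)\in\operatorname{dom}\Phi$, complementarity gives

$$
\mu_k\big(G(z^k)-G(\tilde z)\big)\ge\mu_k(\tilde s^2-s_k^2)\ge2\mu_ks_k(\tilde s-s_k).
$$

With (6), this shows that $(\xi^k,2\mu_ks_k)$ is a Fréchet subgradient of $\Phi$ at $(z^k,s_k)$. Its norm is $O(\Delta_k)$.

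The function $\Phi$ equals $\lim_kL(x^k)$ at every accumulation point of $(z^k,s_k)$. By Lemma 4.3, Lemma A.1 applies with $b_k=1$ and $\delta_k=\Delta_k$. Hence $\sum_k\Delta_k<\infty$. Finally, $\operatorname{Res}_\epsilon(z^k,\mu_k)=O(\Delta_k)$ by (8). ∎

### A.6 Proof for Theorem 4.7

**The instance.** Let $Z=\{P=0\}$. Since $P$ is not definite, there is a unit vector $e_2\in Z$. Since $P\ge P'(0;\cdot)$ and $P$ is not sharp, there is a unit vector $e_1\perp Z$ with $P'(0;e_1)=0$. For $b>0$, put

$$
t=\langle e_1,x\rangle/b,\qquad s=\langle e_2,x\rangle,\qquad\psi(t)=\min\{P(x):\langle e_1,x\rangle=bt\}.
$$

The function $\psi$ is convex, definable and positive for $t\ne0$, with $\psi(0)=\psi'_+(0)=0$. It is strictly increasing on $[0,\infty)$. A definable function of one variable has finitely many points of nondifferentiability. We can thus choose $b$ so that $\psi$ is differentiable on $(0,2)$. Let

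$$
l(x)=\epsilon\big(16(t-1)^2+s^2\big),\qquad L(x)=16t^2+(s-2)^2.
$$

Then $v(\lambda)=\min_t\{16\epsilon(t-1)^2+\lambda\psi(t)\}$. The minimizer $t_\lambda$ is unique, lies in $(0,1]$, and tends to zero as $\lambda\to\infty$. By Danskin's theorem, $v'(\lambda)=\psi(t_\lambda)$ for $\lambda>0$. Take $\lambda^0$ so large that $t_{\lambda^0}<1/4$. Then $L(x^0)<5$.

**Divergence.** The variables $x^k,r^k,\rho^k$ are bounded, by Theorem 4.6(i) and (9). Suppose that $\lambda^k\not\to\infty$. Lemmas 4.3 and 4.5 then give a KKT point $z$ with $L(x)<5$. Let $\mu$ be its multiplier.

We have $\epsilon s^2\le l(x)+\lambda P(x)-v(\lambda)\le\epsilon$, so $|s|\le1$. Hence $x$ does not minimize $L$, and $\mu>0$. Moreover, $L(x)<5$ now forces $t<1/2$. So $l(x)>4\epsilon$ and $v(\lambda)>0$, which gives $\lambda>0$.

Varying only $(x,r)$ in (6) shows that $r=\psi(t)$ and that $t$ minimizes

$$
16t^2/\mu+16\epsilon(t-1)^2+\lambda\psi(t).
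$$

In particular, $t\ge0$. Varying only $y$ and using (2) shows that $\lambda$ minimizes $\lambda'\mapsto\lambda'r-v(\lambda')$. Hence $r=\psi(t_\lambda)$, and so $t=t_\lambda\in(0,1]$. Subtracting the first-order conditions of the two scalar problems gives $32t/\mu=0$, a contradiction. ∎

### A.7 Proof for Theorem 4.8

**Boundedness.** Write $G_k=G(z^k)$. Comparing $z^k$ with $z^{k-1}$ in (5) gives

$$
\frac{L(x^k)}k+G_k+\frac\beta2\Delta_k^2\le\frac{L(x^{k-1})}k+G_{k-1}.\tag{18}
$$

Since $L\ge0$, it follows that $G_k$ is bounded and $\Delta_k\to0$. When $\mathcal N=\emptyset$, Steps 1–4 of Section A.5 use only Lemma 4.4 and an upper bound on $G_k$. Hence $\{z^k\}$ is bounded.

**Decay of the gap.** Optimality in (5) gives

$$
\zeta^k:=-\beta d^k-\nabla q(d^k)\in\partial(L/k+G)(z^k),\qquad\|\zeta^k\|\le(\beta+1)\Delta_k.
$$

By (6), $G_k\le G(\tilde z)-\langle\tilde\lambda-\lambda^k,\tilde r-r^k\rangle+o(1)$ for each fixed $\tilde z\in\operatorname{dom}G$. Along any convergent subsequence, take $\tilde\lambda=\lim\lambda^k$ and use (2). This shows that $G_k\to0$. Thus $G$ vanishes at all accumulation points.

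The function $L$ is Lipschitz near the iterates. The KL inequality for $G$ and the convex sum rule therefore give $G_k^\vartheta=O(\Delta_k+1/k)$ for some $\vartheta\in(\frac12,1)$. By (18), $\frac\beta4\Delta_k^2\le G_{k-1}-G_k+O(k^{-2})$. So, for large $k$,

$$
G_k^{2\vartheta}\le C'(G_{k-1}-G_k)+C''k^{-2}.
$$

Fix $\gamma\in(1,1/\vartheta)$. If $R\ge1$, $G_{k-1}\le R(k-1)^{-\gamma}$ and $G_k>Rk^{-\gamma}$, then

$$
k^{-2\vartheta\gamma}<C'\gamma(k-1)^{-\gamma-1}+C''k^{-2}.
$$

This fails for all $k$ beyond a threshold independent of $R$. Taking $R$ large, induction gives $G_k=O(k^{-\gamma})$.

**Finite length.** Choose an integer $\nu$ with $2/\nu<\gamma-1$. Define

$$
\Phi(z,s)=L(x)+s^{-\nu}G(z)+s^2\qquad(s>0),
$$

with $\Phi(z,0)=L(x)+\iota_{\{G=0\}}(z)$ and $\Phi=+\infty$ for $s<0$. This function is semi-algebraic and lower semicontinuous. Put $s_k=k^{-1/\nu}$, $w^k=(z^k,s_k)$ and $\delta_k=\Delta_k+s_k/k$. Multiplying (18) by $k$ gives, for large $k$ and some $c>0$,

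$$
\Phi(w^{k-1})-\Phi(w^k)\ge\frac{\beta k}2\Delta_k^2+\frac2\nu k^{-1-2/\nu}-G_{k-1}\ge ck\delta_k^2.
$$

To find a subgradient, write

$$
\Phi(z,s)=s^{-\nu}\big(L(x)/k+G(z)\big)+(1-s^{-\nu}/k)L(x)+s^2.
$$

The middle term is differentiable at $w^k$, because its first factor vanishes there and $L$ is continuous. By (6), $L/k+G$ has a quadratic minorant that touches it at $z^k$ with gradient $\zeta^k$. Hence

$$
\big(k\zeta^k,\ 2s_k-\nu s_k^{-\nu-1}G_k\big)\in\partial\Phi(w^k).
$$

This vector has norm $O(k\Delta_k+s_k)=O(k\delta_k)$.

Since $\Phi(w^k)-L(x^k)\to0$, the function $\Phi$ equals $\lim_k\Phi(w^k)$ at every accumulation point of $\{w^k\}$. Lemma A.1 with $b_k=k$ gives $\sum_k\Delta_k<\infty$. So $z^k\to z^*$ with $G(z^*)=0$.

Finally, $\sum_k1/k=\infty$ forces $\liminf_kk\Delta_k=0$. The last claim follows from

$$
\operatorname{Res}_0(z^k,k)\le(\beta+1)k\Delta_k+kG_k.\qquad∎
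$$
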